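\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypothesis}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\dd{{\rm d}}
\def\bE{\mathbb{E}}
\def\cR{\mathcal{R}}
\def\cD{\mathcal{D}}
\def\cO{\mathcal{O}}
\def\cF{\mathcal{F}}
\def\la{\langle}
\def\ra{\rangle}
\def\ep{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\begin{document}
\title{Cancelling the past in the linear stochastic\\ heat equation with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heat equations with memory are in general not null controllable from a fixed subregion. We show that the outcome depends on how the past was produced. We consider linear equations with a scalar kernel of order $\delta\in(0,2)$, including weakly singular and fractional kernels, and control operators for which the memoryless equation is null controllable at cost $e^{C/T}$. After any square integrable input of finite duration applied to a body at rest through the control operator, the temperature can be brought to zero at any time $T>0$. The small time cost is $\exp(CT^{-\delta/(2-\delta)})$, and the exponent is optimal for localized controls. Under further regularity, stability and non-vanishing conditions on the kernel, we determine exactly which initial temperatures can be steered to zero, and for which noises the effect of an infinite stationary past can be cancelled: the noise must enter together with the control, in a precise weak sense. The results concern the temperature at time $T$; the body is not kept at rest afterwards.
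\end{abstract}

\begin{center}{\it 2020 MSC:} 45K05, 93B05, 93E20, 60H15.\end{center}

\section{Introduction}

This paper deals with the controlled equation
\begin{equation}\label{eq:main}
\partial_t v(t)=k_0\Delta v(t)+\int_{-\infty}^t k_1(t-s)\Delta v(s)\,\dd s+Bu(t)+G\,\partial_tW(t)
\end{equation}
in a smooth bounded connected domain $\cO$, with Dirichlet boundary conditions. Here $u$ is the control and $W$ is a cylindrical Wiener process. We write $A=-\Delta$.

Confortola and Mastrogiacomo \cite{CM} take the whole past of $v$ as initial datum and allow $k_1$ to be singular at the origin. They solve an optimal control problem under the \emph{structure condition} that control and noise act through the same operator, and they note that this condition is restrictive. Their setting suggests two questions. Can a control acting on $(0,T)$ remove from $v(T)$ everything inherited from negative times? To do so, must it act where the past disturbances acted?

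Without memory the answers are yes and no, because the heat equation is null controllable from every open set \cite{LR,FI}. With memory, the results for a fixed control region are mostly negative. Some initial temperatures cannot be steered to zero: see Guerrero and Imanuvilov \cite{GI} for constant kernels, Halanay and Pandolfi \cite{HP} for $C^1$ kernels, Pandolfi \cite{Pa} for equations of fractional type, and Souza and Vanlaere \cite{SV} for space dependent memory of lower order. Null controllability has been recovered by letting the control region move across the whole body \cite{CZZ,WZZ}.

We keep the region fixed and answer both questions. Let the kernel have order $\delta\in(0,2)$ (Hypothesis \ref{hp:kernel}), and let the memoryless system be null controllable at the usual cost (Hypothesis \ref{hp:B}).
\begin{enumerate}
\item[$i.$] The space $\cR$ of temperatures reachable from rest does not depend on the time allowed. Consequently every history produced through $B$ by an $L^2$ input of finite duration can be steered to $v(T)=0$, for every $T>0$. The small time cost is $\exp(CT^{-\delta/(2-\delta)})$, with an optimal exponent for localized controls (Theorem \ref{thm:history}).
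\item[$ii.$] For regular kernels, an initial temperature $v_0$ with zero past can be steered to zero at time $T$ \emph{if and only if} $A^{-1}v_0\in\cR$ (Theorem \ref{thm:data}).
\item[$iii.$] For regular and stable kernels, the effect on $v(T)$ of the noise on $(-\infty,0)$ can be cancelled \emph{if and only if} $A^{-1}G$ is a Hilbert--Schmidt operator with values in $\cR$ (Theorems \ref{thm:noise} and \ref{thm:synth}). This holds whenever $G=B\sqrt Q$ with $Q$ of trace class.
\end{enumerate}
Necessity in $ii$ and $iii$ requires that a scalar function $r$, determined by the kernel, be nonzero at $T$, respectively somewhere in $(T,\infty)$. It has no zeros for the model kernels $k_1(t)=e^{-\beta t}t^{-\gamma}$ of \cite{CM}. For these kernels a weak form of the structure condition is therefore both necessary and sufficient for cancelling the past.

The closest earlier work is \cite{HP}. For $k_0>0$ and $k_1\in C^1([0,\infty))$, it writes the input map as that of the heat equation composed with an invertible Volterra operator. Combined with Seidman's theorem on the time invariance of reachable sets \cite{Se}, this gives the qualitative part of $i$ for such kernels, although that consequence is not drawn there. Seidman's argument needs the semigroup property, and the argument of \cite{HP} differentiates the kernel up to the origin. We use instead a growth estimate for $B^*(z+A)^{-1}x$ in the whole complex plane.

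Two restrictions should be kept in mind. We do not include the nonlinear reaction term of \cite{CM}. Also, we prescribe only $v(T)$, since keeping such systems at rest is in general impossible \cite{IP,LZ}.

Sections \ref{sec:ass} and \ref{sec:ref} contain the assumptions and the abstract setting, and Section \ref{sec:est} the main estimates. Statements $i$ and $ii$ are proved in Sections \ref{sec:hist} and \ref{sec:data}. Section \ref{sec:conv} treats the stochastic convolution, and Section \ref{sec:synth} constructs the cancelling control of least energy.

\subsection{Motivation}
Suppose that the heat flux is $-\dd k*\nabla v$, with $k(t)=k_0+\int_0^tk_1$. The energy balance with heat supply $f$ is then $\partial_tv=\dd k*\Delta v+f$. Both signs of $k_1$ occur in the literature, as discussed in \cite{CM}, and both are allowed here.

In the usual null controllability problem, $v$ vanishes for $t<0$ and jumps to an arbitrary $v_0$ at $t=0$. This corresponds to an impulsive supply spread over the whole body, and the memory preserves its spatial singularities. A body whose only source of heat is an imperfect heater has a different kind of past. We shall see that the same heater can always undo the effect of that past at a prescribed time.

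\section{General assumptions}\label{sec:ass}

Let $X,U$ be real separable Hilbert spaces, complexified when needed. Let $A$ be self-adjoint on $X$, with an orthonormal basis of eigenvectors $e_j$ and eigenvalues $0<\mu_1\le\mu_2\le\dots\to\infty$. A hat denotes the Laplace transform, and $L_2$ denotes Hilbert--Schmidt operators.

\begin{hypothesis}\label{hp:kernel}
The kernel $k\in L^1_{loc}(\mathbb R_+)$ is real and Laplace transformable. There are $\delta\in(0,2)$ and $k_*>0$ such that $a(\lambda):=\lambda^\delta\hat k(\lambda)$ satisfies
\[
a(\lambda)\to k_*,\qquad \lambda a'(\lambda)\to0\qquad\text{as }\re\lambda\to\infty,\text{ uniformly in }\im\lambda .
\]
\end{hypothesis}

\begin{hypothesis}\label{hp:B}
$B\in L(U,X)$, and there is $C_0$ such that
\[
\|e^{-\tau A}x\|\le C_0e^{C_0/\tau}\Big(\int_0^\tau|B^*e^{-sA}x|^2\dd s\Big)^{1/2},\qquad \tau>0,\ x\in X .
\]
\end{hypothesis}

These two hypotheses are always in force. Replacing $(k,A)$ by $(k/k_*,k_*A)$, we take $k_*=1$. The next conditions are used only where stated.

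\begin{hypothesis}\label{hp:RS}
The transform $\hat k$ converges and has no zeros for $\re\lambda>0$. In this half-plane:
\begin{enumerate}
\item[\rm(R)] (regularity) $|\lambda^n\hat k^{(n)}(\lambda)|\le C_n|\hat k(\lambda)|$ for every $n$; if $\delta=1$, this is required only for $n\le3$;
\item[\rm(S)] (stability) $\sup|\arg\hat k(\lambda)|<\pi$, and $\inf_{|\lambda|\le1}|\lambda\hat k(\lambda)|>0$.
\end{enumerate}
\end{hypothesis}

\begin{rem}\label{rem:ex}
The following kernels are covered.

(a) Let $k=k_0+\int_0^tk_1$ with $k_0>0$, where $k_1$ or $-k_1$ is nonnegative, nonincreasing and integrable. Then Hypothesis \ref{hp:kernel} holds with $\delta=1$. Indeed $a=k_0+\hat k_1$, and $-\lambda a'$ is the transform of the finite measure $\dd(tk_1(t))$, which has no atom at $0$.

Suppose moreover that $|k_1|$ is $3$-monotone as in \cite{CM}, and that $\|k_1\|_{L^1}<k_0$ if $k_1$ is negative. Then (R) and (S) hold. First, $a$ is bounded and $\re a\ge c>0$; for the positive sign this follows from the convexity of $k_1$. Second, by \cite{Wi}, $|k_1(t)|=\int(y-t)_+^2\,m(\dd y)$ with $m\ge0$ and $\int y^3m(\dd y)<\infty$. For $n\le3$ the $n$-th derivative of $t_+^n(y-t)_+^2$ is a measure of total variation $C_ny^3$, so $\lambda^na^{(n)}$ is bounded. Thus all the kernels of \cite{CM} satisfy all our hypotheses.

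(b) Let $k_0=0$ and $k_1=e^{-\beta t}t^{-\gamma}$, with $\beta\ge0$ and $0<\gamma<1$. Then $\hat k=\Gamma(1-\gamma)\lambda^{-1}(\lambda+\beta)^{\gamma-1}$, and all the hypotheses on $k$ hold with $\delta=2-\gamma$.

(c) The fractional kernel $k=t^{\delta-1}/\Gamma(\delta)$ satisfies Hypothesis \ref{hp:kernel} and (R) for $0<\delta<2$, and (S) for $1\le\delta<2$.
\end{rem}

\begin{rem}\label{rem:B}
For the Dirichlet Laplacian, Hypothesis \ref{hp:B} holds with $X=L^2(\cO)$ and $B=\mathbf 1_{\cO_0}$, for any nonempty open $\cO_0\subset\cO$ \cite{LR,FI,FZ}. It also holds with $X=D(A)'$ and $B=AD$, where $D$ is the harmonic extension of data supported in a nonempty open part of $\partial\cO$. In that case a boundary temperature $\vartheta$ corresponds to the input $u=\dd k*\vartheta$. For the kernels in (a), this correspondence is an isomorphism of $L^2(0,T;U)$.
\end{rem}

\section{Statement and reformulation of the problem}\label{sec:ref}

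\subsection{The resolvent family}
Write $\Sigma_\theta=\{\rho e^{i\theta'}:\rho\ge0,\ |\theta'|\le\theta\}$. Fix $\kappa\in(0,1-\delta/2)$, with $\kappa=9/20$ if $\delta=1$. Then fix $\ep\in(0,1/10)$ so small that
\begin{equation}\label{eq:eps}
\delta(\pi/2+4\ep)<\pi,\qquad \nu(1-\kappa)\ge\delta/2,\quad\text{where }\nu:=\frac{\pi}{\pi+2\ep}.
\end{equation}
Set
\[
\psi(\lambda)=\lambda\,a(\lambda)^{-1/\delta},\qquad \varphi(\lambda)=1/\hat k(\lambda)=\psi(\lambda)^\delta .
\]
By Hypothesis \ref{hp:kernel} there is $\sigma_0\ge1$ such that
\begin{equation}\label{eq:psi}
|\psi'-1|\le\eta,\qquad|\psi/\lambda-1|\le\eta\qquad(\re\lambda\ge\sigma_0),\qquad \eta:=\ep/4 .
\end{equation}
In particular $\psi(\lambda)\in\Sigma_{\pi/2+\ep}$, and $|\varphi+\mu|\ge c(|\varphi|+\mu)$ for $\mu>0$.

The resolvent family is given by $S(t)e_j=s_j(t)e_j$, where
\[
s_j+\mu_j\,k*s_j=1,\qquad \hat s_j=\frac{\varphi}{\lambda(\varphi+\mu_j)} .
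\]
The functions $\lambda\hat s_j$ and $\lambda^2\hat s_j'$ are bounded for $\re\lambda\ge\sigma_0$, uniformly in $j$. By the inversion theorem \cite[Proposition 0.1]{Pr}, this implies $|s_j(t)|\le Ce^{\sigma_0t}$. So $S$ is strongly continuous and, after increasing $\sigma_0$, $\|S(t)\|\le Ce^{(\sigma_0-1)t}$.

Solutions are understood in the mild sense. A supply $f$ produces the temperature $v(t)=\int_{-\infty}^tS(t-s)f(s)\dd s$, and an initial temperature $v_0$ with zero past produces $S(t)v_0$.

\subsection{The reachable space}
Let $L_Tu=\int_0^TS(T-s)Bu(s)\dd s$ for $u\in L^2(0,T;U)$. Let $\cR_T$ be the range of $L_T$, with norm $\|y\|_T=\min\{\|u\|:L_Tu=y\}$. Denote by $\cD$ the linear span of the $e_j$. By the Riesz theorem, $y\in\cR_T$ and $\|y\|_T\le c$ if and only if
\begin{equation}\label{eq:dual}
|\la y,x\ra|\le c\,\|B^*S(\cdot)x\|_{L^2(0,T;U)},\qquad x\in\cD .
\end{equation}
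We introduce
\[
N_\sigma(x)^2=\int_0^\infty e^{-2\sigma t}|B^*S(t)x|^2\dd t,\qquad \|x\|_*=N_{\sigma_0}(x),
\]
\[
\|y\|_\cR=\sup\{|\la y,x\ra|:x\in\cD,\ \|x\|_*\le1\},\qquad \cR=\{y\in X:\|y\|_\cR<\infty\}.
\]
Since $\|x\|_*\le C\|x\|$, the space $\cR$ is the dual of $(\cD,\|\cdot\|_*)$. It is a Hilbert space, continuously embedded in $X$. Put
\[
h_x(z)=B^*(z+A)^{-1}x,\qquad g_x(w)=w^{\delta-1}h_x(w^\delta)\quad(0\ne w\in\Sigma_{\pi/2+4\ep}).
\]
The Laplace transform of $B^*S(\cdot)x$ is $(\varphi/\lambda)h_x(\varphi)=(\psi/\lambda)g_x(\psi)$. By Plancherel's theorem, uniformly in $\sigma\ge\sigma_0$,
\begin{equation}\label{eq:planch}
N_\sigma(x)^2\asymp\int_{\mathbb R}|g_x(\psi(\sigma+i\omega))|^2\dd\omega .
\end{equation}

\begin{lem}\label{lem:cone}
If $\re\lambda>\sigma\ge\sigma_0$ and $w\in\psi(\lambda)+\Sigma_{\pi/2-\ep}$, then
$|g_x(w)|\le(\re\lambda-\sigma)^{-1/2}N_\sigma(x)$.
\end{lem}
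\begin{proof}
For $w=\psi(\lambda)$ this follows from the Cauchy--Schwarz inequality. Let $w=\psi(\lambda)+\zeta$. The closed disk with centre $\lambda+\zeta$ and radius $\eta|\zeta|/(1-\eta)$ lies in $\{\re\lambda'\ge\re\lambda\}$. By \eqref{eq:psi}, the map $\lambda'\mapsto\lambda'-\psi(\lambda')+w$ is a contraction of this disk into itself. Hence $w=\psi(\lambda')$ with $\re\lambda'\ge\re\lambda$.
\end{proof}

\section{Estimates for the resolvent family}\label{sec:est}

\subsection{Growth in the complex plane}
Let $\operatorname{dist}(z)$ be the distance from $z$ to $\{-\mu_j\}_j$. The first lemma does not involve the memory. Fern\'andez-Cara and Zuazua \cite{FZ} bound $\|e^{-L\sqrt A}x\|$ by the observation of the heat flow. We need such a bound when $h_x$ is known only in a sector, which may be narrow.

\begin{lem}\label{lem:growth}
Let $0<\theta_0<\pi/2$ and $p\ge0$. There are $L,C$ with the following property. If $b\ge1$, $x\in\cD$, $M>0$ and $|h_x(b+\zeta)|\le M(1+|\zeta|)^p$ on $\Sigma_{\theta_0}$, then $\|e^{-L\sqrt{A+b}}x\|\le CM$ and
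\[
|h_x(b+\zeta)|\le CM(1+|\zeta|)^pe^{L|\zeta|^{1/2}}\big(1+\operatorname{dist}(b+\zeta)^{-1}\big),\qquad\zeta\in\mathbb C .
\]
\end{lem}
\begin{proof}
Write $A_b=A+b$, $H(\zeta)=h_x(b+\zeta)$ and $P=\|e^{-L\sqrt{A_b}}x\|$, with $L$ to be chosen. The pair $(A_b,B)$ satisfies Hypothesis \ref{hp:B} with the same $C_0$.

\emph{Step 1.} Let $y=\cosh(L\sqrt{A_b})^{-1}x$, so that $\|y\|\le2P$. The function
\[
E(\xi)=H(\xi^2)-\cos(L\xi)\,B^*(\xi^2+A_b)^{-1}y
\]
is entire, because its finitely many poles cancel. It is $O(e^{L|\im\xi|})$, with a constant depending on $x$. On the real axis $|E(\xi)|\le C(M+P)(1+\xi^2)^p$. Apply the maximum principle to the bounded functions $E(\xi)e^{\pm iL\xi}(\xi\pm i)^{-2p}$ in the half-planes $\pm\im\xi>0$. This gives
\begin{equation}\label{eq:apriori}
|H(\zeta)|\le C(M+P)(1+|\zeta|)^pe^{L|\zeta|^{1/2}}\big(1+\operatorname{dist}(b+\zeta)^{-1}\big).
\end{equation}
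It remains to show that $P\le CM$.

\emph{Step 2.} We can choose $\pi/2<\theta_2<\theta_1<\pi$, depending only on $\theta_0$, such that
\[
q:=\frac{c_1^2}{|\cos\theta_2|}<1,\qquad c_1:=\frac{\sin((\theta_2-\theta_0)/2)}{\sin((\theta_1-\theta_0)/2)} .
\]
Indeed, for $\theta_1=\pi$ and $\theta_2=\pi-e$ we have $q=1-e\tan(\theta_0/2)+O(e^2)$. We fix a small $e$ and then decrease $\theta_1$ slightly.

In the sector $\theta_0\le\theta=\arg\zeta\le\theta_1$, the function $\log|H(\zeta)|-p\log|1+\zeta|$ is subharmonic and bounded above. On the two sides it is dominated by the harmonic function
\[
C+\frac{\theta_1-\theta}{\theta_1-\theta_0}\log M+\frac{\theta-\theta_0}{\theta_1-\theta_0}\log(M+P)
+L|\zeta|^{1/2}\frac{\sin((\theta-\theta_0)/2)}{\sin((\theta_1-\theta_0)/2)},
\]
which is bounded below. The domination therefore holds inside. The conjugate sector is treated in the same way. With $\vartheta=(\theta_2-\theta_0)/(\theta_1-\theta_0)<1$, we get
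\[
|H(\rho e^{\pm i\theta_2})|\le C\Theta(1+\rho)^pe^{c_1L\sqrt\rho},\qquad \Theta:=M^{1-\vartheta}(M+P)^\vartheta .
\]

\emph{Step 3.} Fix $q<q'<q''<1$. We have $B^*e^{-sA_b}x=\frac1{2\pi i}\int e^{s\zeta}H(\zeta)\dd\zeta$ along the rays $\arg\zeta=\pm\theta_2$. Moreover
$c_1L\sqrt\rho\le(q/q')s\rho|\cos\theta_2|+q'L^2/(4s)$. Hence
\[
|B^*e^{-sA_b}x|\le C\Theta\,(s^{-1}+s^{-1-p})\,e^{q'L^2/(4s)} .
\]
Hypothesis \ref{hp:B} on the interval $(q''t,t)$ now gives
\[
\|e^{-tA_b}x\|\le C\Theta\,t^{-1/2}(1+t^{-p})\exp\Big(\frac{C_0}{(1-q'')t}+\frac{q'L^2}{4q''t}\Big).
\]
Choose $L$ so that $L^2(1-q'/q'')/4>C_0/(1-q'')$. Inserting the last bound in
\[
e^{-L\sqrt{A_b}}=\frac{L}{2\sqrt\pi}\int_0^\infty t^{-3/2}e^{-L^2/(4t)}e^{-tA_b}\dd t
\]
yields $P\le CM^{1-\vartheta}(M+P)^\vartheta$. Since $\vartheta<1$, it follows that $P\le CM$.
\end{proof}

From now on $E_\sigma$ stands for $\exp(C\sigma^{\delta/2})$. The constant $C$ may change from line to line, but it does not depend on $\sigma$, $\omega$ or $x$.

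\begin{lem}\label{lem:disk}
There are $L,C_1$ such that the following hold for $\sigma\ge\sigma_0$ and $x\in\cD$.
\begin{enumerate}
\item[\rm(a)] $\|e^{-L\sqrt A}x\|\le E_\sigma N_\sigma(x)$, and
$|h_x(z)|\le E_\sigma e^{C|z|^{1/2}}(1+\operatorname{dist}(z)^{-1})N_\sigma(x)$ for all $z$.
\item[\rm(b)] If $|\omega|\ge C_1\sigma$, $d=\sigma+|\omega|^\kappa$ and $|w-\psi(\sigma+i\omega)|\le8d$, then
$|g_x(w)|\le E_\sigma d^{-1/2}N_\sigma(x)$.
\item[\rm(c)] Let $n=\lceil1/\kappa\rceil$. If $|\omega|\ge C_1\sigma$ and $|w-\psi(\sigma+i\omega)|\le2\sigma$, then
\[
|g_x(w)|\le E_\sigma\Big(\sum_{l=0}^{n-1}|g_x(\psi(\sigma+l+i\omega))|+\frac{N_\sigma(x)}{|\omega|}\Big).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) The set $\{w\in\Sigma_{\pi/4}:|w|\ge20\sigma\}$ lies in $\psi(\sigma+1)+\Sigma_{\pi/2-\ep}$. By Lemma \ref{lem:cone}, $|g_x|\le N_\sigma(x)$ there. With $b=(20\sigma)^\delta$, this gives
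$|h_x(b+\zeta)|\le20\sigma N_\sigma(x)(1+|\zeta|)^{1/\delta}$ on $\Sigma_{\delta\pi/4}$. Apply Lemma \ref{lem:growth} and note that $\sqrt b\le C\sigma^{\delta/2}$.

(b) Take $C_1$ so large that $n\le d\le\ep|\omega|/100$, and put $w_*=\psi(\sigma+d+i\omega)$. The disk with centre $w_*$ and radius $\ep|\omega|$ lies in $\Sigma_{\pi/2+3\ep}\cap\{|\omega|/2\le|w|\le2|\omega|\}$. By (a), on this disk
\[
|g_x|\le d^{-1/2}N_\sigma(x)\exp(C|\omega|^{\delta/2}).
\]
On $w_*+\Sigma_{\pi/2-\ep}$ we have $|g_x|\le d^{-1/2}N_\sigma(x)$, by Lemma \ref{lem:cone}. The rest of the disk is a circular sector of opening $\pi/\nu$. In it, the harmonic measure of the arc seen from $w$ is at most $C(|w-w_*|/|\omega|)^\nu$. Our points satisfy $|w-w_*|\le10d$. The two-constants theorem therefore bounds $|g_x(w)|$ by $d^{-1/2}N_\sigma(x)$ times the exponential of
\[
C|\omega|^{\delta/2}(d/|\omega|)^\nu\le C|\omega|^{\delta/2-\nu}(\sigma^\nu+|\omega|^{\kappa\nu})\le C\sigma^{\delta/2}.
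\]
The last inequality uses \eqref{eq:eps} and $|\omega|\ge\sigma\ge1$.

(c) The nodes $w_l=\psi(\sigma+l+i\omega)$, $0\le l<n$, have mutual distances at least $1/2$. They and $w$ lie within $2d$ of $w_0$. Hermite's interpolation formula reads
\[
g_x(w)=\sum_lg_x(w_l)\prod_{m\ne l}\frac{w-w_m}{w_l-w_m}
+\frac1{2\pi i}\oint_{|\zeta-w_0|=8d}\frac{g_x(\zeta)}{\zeta-w}\prod_l\frac{w-w_l}{\zeta-w_l}\,\dd\zeta .
\]
The coefficients in the sum are at most $C\sigma^n$. By (b), the integral is at most $C\sigma^nd^{-n}E_\sigma N_\sigma(x)$, and $d^{-n}\le1/|\omega|$.
\end{proof}

\subsection{Comparison of observation times}
Under (R), $\psi$ extends holomorphically to $\re\lambda>0$ as a branch of $\varphi^{1/\delta}$, and $|\psi'|\le C|\psi/\lambda|$. Gronwall's lemma on horizontal segments gives
\begin{equation}\label{eq:strip}
|\psi(s+i\omega)-\psi(\sigma_0+i\omega)|\le C,\qquad 0<s\le\sigma_0,\ |\omega|\ge1 .
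\end{equation}
If (S) also holds, Gronwall's lemma on rays shows that, on bounded subsets of $\re\lambda>0$,
\begin{equation}\label{eq:low}
|\varphi/\lambda|\le C,\qquad\operatorname{dist}(\varphi)\ge c>0 .
\end{equation}
In that case $|\hat s_j|\le C/(1+|\lambda|)$ for $\re\lambda>0$, so $\sup_j\|s_j\|_{L^2(0,\infty)}<\infty$.

\begin{prop}\label{prop:obs}
For $T>0$ and $x\in\cD$,
\[
\|x\|_*\le K_T\|B^*S(\cdot)x\|_{L^2(0,T;U)},\qquad K_T:=C\exp\big(CT^{-\delta/(2-\delta)}\big).
\]
Under {\rm(R)} and {\rm(S)} we also have $N_0(x)\le C\|x\|_*$.
\end{prop}
\begin{proof}
Let $\sigma\ge\sigma_0$. We estimate $g_x(\psi(\sigma_0+i\omega))$ by Lemma \ref{lem:disk}(a) for $|\omega|<C_1\sigma$, and by Lemma \ref{lem:disk}(c) otherwise. Since $N_{\sigma+l}\le N_\sigma$, formula \eqref{eq:planch} gives $\|x\|_*\le E_\sigma N_\sigma(x)$. Therefore
\[
\|x\|_*\le E_\sigma\|B^*S(\cdot)x\|_{L^2(0,T;U)}+E_\sigma e^{-(\sigma-\sigma_0)T}\|x\|_* .
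\]
For $T\le1$ take $\sigma=\sigma_0+KT^{-2/(2-\delta)}$. Since $\delta/2<1$, the last coefficient is at most $1/2$ when $K$ is large, independently of $T$. This proves the first claim for $T\le1$, and hence for all $T$.

For the second claim, use \eqref{eq:strip} to fix $\sigma\ge\sigma_0$ such that $|\psi(s+i\omega)-\psi(\sigma+i\omega)|\le2\sigma$ for $0<s\le\sigma_0$ and $|\omega|\ge1$. Apply Plancherel's theorem on the line $\re\lambda=s$. Lemma \ref{lem:disk}(c) controls the frequencies $|\omega|\ge C_1\sigma$, while Lemma \ref{lem:disk}(a) and \eqref{eq:low} control the others. Thus $N_s(x)\le C\|x\|_*$ uniformly in $s$, and we let $s\to0$.
\end{proof}

\section{Histories produced through the control operator}\label{sec:hist}

Suppose that the body has received an input $u_-$ on $(-\infty,0)$, and then a control $u$ on $(0,T)$. Its temperature is
\[
v(T)=y_T+L_Tu,\qquad y_T=\int_{-\infty}^0S(T-s)Bu_-(s)\dd s ,
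\]
where the integral is taken in the weak sense.

\begin{thm}\label{thm:history}
Assume Hypotheses \ref{hp:kernel} and \ref{hp:B}.
\begin{enumerate}
\item For every $T>0$ we have $\cR_T=\cR$ and $e^{-\sigma_0T}\|y\|_\cR\le\|y\|_T\le K_T\|y\|_\cR$. Moreover $e^{-L\sqrt A}X\subset\cR$ for some $L$.
\item Let $e^{\sigma_0|\cdot|}u_-\in L^2(-\infty,0;U)$. For every $T>0$ there is a control with
\[
v(T)=0,\qquad \|u\|\le K_Te^{\sigma_0T}\|e^{\sigma_0|\cdot|}u_-\| .
\]
Under {\rm(R)} and {\rm(S)} it is enough that $u_-\in L^2(-\infty,0;U)$, and one can take $\|u\|\le CK_T\|u_-\|$.
\item Let $u_-$ be as in 2. Suppose that $\la v(0),x\ra\ne0$ for some $x\in X$ such that $B^*\cos(s\sqrt A)x=0$ on an interval $[0,\ell]$, $\ell>0$. Then there is $c>0$ such that, for small $T$, every control with $v(T)=0$ satisfies $\|u\|\ge c\exp(cT^{-\delta/(2-\delta)})$.
\end{enumerate}
\end{thm}
\begin{proof}
Statement 1 follows from \eqref{eq:dual}, Proposition \ref{prop:obs} and Lemma \ref{lem:disk}(a).

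For statement 2, the Cauchy--Schwarz inequality gives
\[
|\la y_T,x\ra|\le e^{\sigma_0T}\|e^{\sigma_0|\cdot|}u_-\|\,\|x\|_*,\qquad |\la y_T,x\ra|\le\|u_-\|N_0(x).
\]
In both cases $y_T\in\cR$, by Proposition \ref{prop:obs} in the second. We solve $L_Tu=-y_T$ using statement 1.

For statement 3 we use finite speed of propagation, as is customary for lower bounds without memory (compare \cite{Mi}). We have
\[
(z+A)^{-1}=z^{-1/2}\int_0^\infty e^{-s\sqrt z}\cos(s\sqrt A)\dd s ,
\]
and $\re\sqrt{\varphi(\lambda)}\ge c|\lambda|^{\delta/2}$ for $\re\lambda\ge\sigma_0$. Hence $|h_x(\varphi(\lambda))|\le C\exp(-c\ell|\lambda|^{\delta/2})$. By \eqref{eq:planch}, for some $c'>0$,
\[
\|B^*S(\cdot)x\|_{L^2(0,T;U)}\le e^{\sigma T}N_\sigma(x)\le C\exp(\sigma T-c'\sigma^{\delta/2}).
\]
Take $\sigma=(c'/(2T))^{2/(2-\delta)}$. If $v(T)=0$, then $|\la y_T,x\ra|\le C\|u\|\exp(-cT^{-\delta/(2-\delta)})$. Finally $\la y_T,x\ra\to\la v(0),x\ra$ as $T\to0$, by continuity of translations in $L^2$.
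\end{proof}

\begin{rem}
In the examples of Remark \ref{rem:B}, statement 3 applies whenever $v(0)$ does not vanish identically in the part of $\cO$ outside the closed control region. At $\delta=2$, the kernel $k(t)=t$ gives the wave equation, for which statement 1 fails with localized controls.
\end{rem}

\section{Initial temperatures that can be steered to zero}\label{sec:data}

An initial temperature $v_0$ with zero past can be steered to zero at time $T$ exactly when $S(T)v_0\in\cR$. To analyse this condition we let the resolvent family act on $\cR$. Write $J(z)=(z+A)^{-1}$ and $F(w)=w^{2\delta-1}J(w^\delta)$.

\begin{lem}\label{lem:J}
We have $A^{-1}B\in L(U,\cR)$. The function $J$ is holomorphic on $\{\operatorname{dist}(z)>0\}$ with values in $L(\cR)$. There is $p$ such that, for large $|\omega|$ and $d=\sigma_0+|\omega|^\kappa$,
\[
\|F(w)\|_{L(\cR)}\le C|\omega|^p\qquad\text{if }|w-\psi(\sigma_0+i\omega)|\le2d .
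\]
If $\delta=1$, one can take $p=1-\kappa$.
\end{lem}
\begin{proof}
The first claim is Lemma \ref{lem:disk}(a) at $z=0$.

Write $\|x\|_*^2=\int|h_x|^2\dd\mathfrak m$, where $\mathfrak m$ is the image of $|\varphi/\lambda|^2\dd\omega/2\pi$ under $\omega\mapsto\varphi(\sigma_0+i\omega)$. Note that $\int(1+|\zeta|)^{-2}\dd\mathfrak m<\infty$. The resolvent identity gives
\[
h_{J(z)x}(\zeta)=\frac{h_x(\zeta)-h_x(z)}{z-\zeta}.
\]
Suppose that $|h_x|\le m\|x\|_*$ on the disk of centre $z$ and radius $2\rho$, for all $x\in\cD$. Then the quotient is at most $C(|h_x(\zeta)|+m\|x\|_*)/(\rho+|\zeta-z|)$; for $|\zeta-z|<\rho$ this is Cauchy's estimate. Since $\|\cdot\|_*$ is invariant under conjugation, duality gives
\begin{equation}\label{eq:J}
\|J(z)\|_{L(\cR)}\le\frac C\rho+Cm\Big(\int\frac{\mathfrak m(\dd\zeta)}{(\rho+|\zeta-z|)^2}\Big)^{1/2}
\le\frac{C+Cm(1+|z|+\rho)}{\rho}.
\end{equation}
By Lemma \ref{lem:disk}(a), $J$ is locally bounded in $L(\cR)$. By the resolvent identity it is holomorphic.

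For $z=w^\delta$ with $w$ as in the statement, Lemma \ref{lem:disk}(b) allows $\rho=cd|\omega|^{\delta-1}$ and $m=C|\omega|^{1-\delta}d^{-1/2}$. This gives a polynomial bound. If $\delta=1$, then $\varphi=\psi$, and \eqref{eq:psi} shows that the integral in \eqref{eq:J} is at most $C/\rho$. Hence $\|J(w)\|_{L(\cR)}\le C/d$.
\end{proof}

\begin{lem}\label{lem:AS}
Assume {\rm(R)}. For $T>0$ the limit
\[
r(T):=\lim_{j\to\infty}\mu_js_j(T)
\]
exists and is continuous in $T$, and $AS(T)\in L(\cR)$. If $r(T)\ne0$, there is a finite rank spectral projection $\Pi$ of $A$ such that $AS(T)+\Pi$ is invertible both on $X$ and on $\cR$.
\end{lem}
\begin{proof}
The function $\mu_j\hat s_j$ is the eigenvalue on $e_j\in\cR$ of
\[
\Psi(\lambda)=\frac\varphi\lambda-\frac{\varphi^2}\lambda J(\varphi)=\frac\varphi\lambda-\frac\psi\lambda F(\psi).
\]
Let $\lambda=s+i\omega$, with $0<s\le\sigma_0$ and $|\omega|$ large. For the orders $l$ allowed in (R),
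\[
|\psi^{(l)}|\le C|\omega|^{1-l},\qquad|(\psi/\lambda)^{(l)}|\le C|\omega|^{-l},\qquad|(\varphi/\lambda)^{(l)}|\le C|\omega|^{\delta-1-l}.
\]
By \eqref{eq:strip}, Lemma \ref{lem:J} and Cauchy's estimate, $\|F^{(l)}(\psi(\lambda))\|_{L(\cR)}\le C|\omega|^{p-l\kappa}$ for every $l$. The chain rule gives, for the orders allowed in (R),
\begin{equation}\label{eq:Psi}
\|\Psi^{(n)}(\lambda)\|_{L(\cR)}\le C\big(|\omega|^{p-n\kappa}+|\omega|^{\delta-1-n}\big).
\end{equation}
If $\delta\ne1$, fix $n$ so large that both terms are integrable at infinity. If $\delta=1$, take $n=4$. On the line $\re\lambda=\sigma_0$, Cauchy's estimate on disks of radius $1/2$ gives $\psi^{(4)}=O(|\omega|^{-2})$ and $(\psi/\lambda)^{(4)}=O(|\omega|^{-3})$. The chain rule then yields $\|\Psi^{(4)}\|\le C|\omega|^{1-5\kappa}=C|\omega|^{-5/4}$.

In both cases, Fourier inversion on each eigenvector shows that
\[
AS(T)=\frac{(-T)^{-n}}{2\pi i}\int_{\re\lambda=\sigma_0}e^{\lambda T}\Psi^{(n)}(\lambda)\dd\lambda=r(T)-K(T),
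\]
with convergence in the norm of $L(\cR)$. Here
\begin{equation}\label{eq:r}
r(T)=\frac{(-T)^{-n}}{2\pi i}\int_{\re\lambda=\sigma_0}e^{\lambda T}(\varphi/\lambda)^{(n)}\dd\lambda
\end{equation}
is continuous, and $K(T)$ is a norm limit of polynomials without constant term in the operators $J(z)$. By dominated convergence, the eigenvalue of $K(T)$ on $e_j$ tends to $0$. So \eqref{eq:r} is the stated limit.

Let $r(T)\neq0$. Then $s_j(T)=0$ for only finitely many $j$. Let $\Pi$ project onto the span of these $e_j$. Clearly $AS(T)+\Pi$ is invertible on $X$.

Let $\mathfrak B$ be the closed commutative subalgebra of $L(\cR)$ generated by the identity and the $J(z)$. It contains $K(T)$, and it contains $\Pi$, which is a contour integral of $J$. Let $\chi$ be a character of $\mathfrak B$, and put $\alpha=\chi(A^{-1})$. The resolvent identity gives
\[
\chi(J(z))(1+z\alpha)=\alpha\qquad\text{whenever }\operatorname{dist}(z)>0 .
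\]
If $\alpha=0$, then $\chi$ vanishes on every $J(z)$, and $\chi(AS(T)+\Pi)=r(T)$. Otherwise $\alpha=1/\mu_j$ for some $j$, and $\chi$ assigns to each operator its eigenvalue on $e_j$. In both cases $\chi(AS(T)+\Pi)\ne0$. By Gelfand's theorem, $AS(T)+\Pi$ is invertible in $\mathfrak B$.
\end{proof}

\begin{thm}\label{thm:data}
Assume Hypotheses \ref{hp:kernel}, \ref{hp:B} and {\rm(R)}. Let $v_0\in X$ be an initial temperature with zero past. If $A^{-1}v_0\in\cR$, then $v_0$ can be steered to zero at every time $T>0$. Conversely, if $v_0$ can be steered to zero at one time $T$ with $r(T)\ne0$, then $A^{-1}v_0\in\cR$.
\end{thm}
\begin{proof}
We have $S(T)v_0=AS(T)A^{-1}v_0$, and $AS(T)\in L(\cR)$. For the converse,
\begin{equation}\label{eq:inv}
A^{-1}v_0=(AS(T)+\Pi)^{-1}\big(S(T)v_0+\Pi A^{-1}v_0\big).
\end{equation}
The range of $\Pi$ lies in $\cR$, so the right side belongs to $\cR$ when $S(T)v_0$ does.
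\end{proof}

\begin{rem}\label{rem:r}
By \eqref{eq:r}, $r$ is the inverse Laplace transform of $1/(\lambda\hat k)$, restricted to $t>0$.

In Remark \ref{rem:ex}(a) with $k_0=1$, the function $-r$ is the resolvent kernel of $k_1$, whose role was recognized in \cite{HP}. It has no zeros if $k_1<0$, by the Neumann series. It also has none if $k_1\not\equiv0$ is completely monotone, since it is then completely monotone itself \cite[Theorem 5.3.1]{GLS}. In (b), $r$ is a nonzero multiple of $e^{-\beta t}t^{-\delta}$. In (c), $r=t^{-\delta}/\Gamma(1-\delta)$, which vanishes only for the memoryless equation $\delta=1$.
\end{rem}

\begin{rem}
The criterion can be made explicit. Take $k_0=1$ and $k_1=e^{-t}$ on an interval, with Dirichlet controls at both ends. By the representation in \cite[(2.17)]{HP}, $\cR$ is the reachable space of the heat equation. By \cite{HO}, this is the Bergman space of the square having the interval as a diagonal. Hence $v_0\in L^2$ can be steered to zero if and only if it is the second derivative of a function that is holomorphic and square integrable on this square.
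\end{rem}

\section{The stochastic convolution}\label{sec:conv}

Assume (R) and (S). Let $W$ be a two-sided cylindrical Wiener process on a separable Hilbert space $\Xi$, and let $\cF_t$ be generated by its increments before time $t$. Let $G\in L_2(\Xi,X)$. Since $\sup_j\|s_j\|_{L^2}<\infty$, the stationary solution $\int_{-\infty}^tS(t-s)G\,\dd W(s)$ is well defined in $X$. If a control is switched on at time $0$, then
\[
v(T)=\zeta_T+W_S(T)+L_Tu,
\]
where
\[
\zeta_T=\int_{-\infty}^0S(T-s)G\,\dd W(s),\qquad W_S(T)=\int_0^TS(T-s)G\,\dd W(s).
\]
The term $\zeta_T$ is the contribution of the past.

\begin{lem}\label{lem:tail}
Under {\rm(R)} and {\rm(S)}, there are $C,n$ such that
\[
\int_T^\infty\|AS(t)y\|_\cR^2\,\dd t\le C(1+T^{-2n})\|y\|_\cR^2,\qquad y\in\cR,\ T>0 .
\]
\end{lem}
\begin{proof}
Choose $n$ so that the right side of \eqref{eq:Psi} is square integrable at infinity. If $\delta=1$, then $n=3$ will do, since $1-4\kappa=-4/5$. Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ on a large interval, and let $\Psi_s(\omega)=\Psi(s+i\omega)y$ for $0<s\le\sigma_0$.

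By \eqref{eq:low} and Lemma \ref{lem:J}, the norm of $\chi\Psi_s$ in $L^2(\mathbb R;\cR)$ is at most $C\|y\|_\cR$. By \eqref{eq:Psi}, the same is true of $\partial_\omega^n((1-\chi)\Psi_s)$. Both bounds are uniform in $s$. Let $f_1,f_2$ be the inverse Fourier transforms of these two functions. Comparing coefficients along each $e_j$, we find
\[
e^{-st}AS(t)y=f_1(t)+(-it)^{-n}f_2(t)\qquad\text{for a.e. }t>0 .
\]
Apply Plancherel's theorem in the Hilbert space $\cR$ and let $s\to0$.
\end{proof}

\begin{thm}\label{thm:noise}
Assume Hypotheses \ref{hp:kernel}, \ref{hp:B}, {\rm(R)} and {\rm(S)}, and consider the condition
\begin{equation}\label{eq:struct}
A^{-1}G\in L_2(\Xi,\cR).
\end{equation}
\begin{enumerate}
\item If \eqref{eq:struct} holds, then $\bE\|\zeta_T\|_\cR^2\le C(1+T^{-2n})\|A^{-1}G\|_{L_2(\Xi,\cR)}^2$ for all $T>0$, and $\bE\|\zeta_T\|^2_\cR\to0$ as $T\to\infty$.
\item If \eqref{eq:struct} fails and $r\not\equiv0$ on $(T,\infty)$, then $\zeta_T\notin\cR$ almost surely.
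\end{enumerate}
Condition \eqref{eq:struct} holds if $\Xi=U$ and $G=B\sqrt Q$ with $Q$ of trace class.
\end{thm}
\begin{proof}
By Lemma \ref{lem:disk}(a), $\|\cdot\|_*$ is a norm on $\cD$. Orthonormalizing the $e_j$ for this norm gives real vectors $x_m\in\cD$ such that $\|y\|_\cR^2=\sum_m|\la y,x_m\ra|^2\in[0,\infty]$ for all $y\in X$. The It\^o isometry gives
\begin{equation}\label{eq:ito}
\bE\|\zeta_T\|_\cR^2=\int_T^\infty\|S(t)G\|_{L_2(\Xi,\cR)}^2\,\dd t\in[0,\infty].
\end{equation}
Statement 1 follows from Lemma \ref{lem:tail}, applied to the images under $A^{-1}G$ of an orthonormal basis of $\Xi$.

Suppose now that $\zeta_T\in\cR$ with positive probability. Let $V_N$ be the covariance matrix of $(\la\zeta_T,x_m\ra)_{m\le N}$. Then
\[
0<\bE\, e^{-\|\zeta_T\|_\cR^2/2}\le\det(1+V_N)^{-1/2}\le(1+\operatorname{Tr}V_N)^{-1/2}
\]
for every $N$, so \eqref{eq:ito} is finite. If the continuous function $r$ is not identically zero on $(T,\infty)$, we can choose $t>T$ with $r(t)\ne0$ and $S(t)G\in L_2(\Xi,\cR)$. By \eqref{eq:inv},
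\[
A^{-1}G=(AS(t)+\Pi)^{-1}\big(S(t)G+\Pi A^{-1}G\big)\in L_2(\Xi,\cR).
\]
This proves statement 2. The last assertion follows from $A^{-1}B\in L(U,\cR)$.
\end{proof}

\section{Synthesis of the optimal control}\label{sec:synth}

An admissible control is a predictable process with paths in $L^2(0,T;U)$. It \emph{cancels the past} if $v(T)=W_S(T)$ almost surely. In other words, the final temperature is that of an uncontrolled body which was at rest until time $0$. Let $L_T^\dagger:\cR\to L^2(0,T;U)$ be the right inverse of $L_T$ of minimal norm. By Theorem \ref{thm:history}, $\|L_T^\dagger\|\le K_T$.

\begin{thm}\label{thm:synth}
Assume Hypotheses \ref{hp:kernel}, \ref{hp:B}, {\rm(R)} and {\rm(S)}, and let $T>0$. If \eqref{eq:struct} holds, the $\cF_0$-measurable control $\bar u=-L_T^\dagger\zeta_T$ cancels the past, and
\[
\bE\int_0^T|\bar u|^2\dd t\le C\exp\big(CT^{-\delta/(2-\delta)}\big)\,\|A^{-1}G\|^2_{L_2(\Xi,\cR)} .
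\]
It is the unique minimizer of the expected energy among all admissible controls of finite expected energy with $\bE[v(T)\,|\,\cF_0]=0$. If \eqref{eq:struct} fails and $r\not\equiv0$ on $(T,\infty)$, no admissible control cancels the past.
\end{thm}
\begin{proof}
Cancellation means $L_Tu=-\zeta_T$. So existence, the bound and non-existence follow from Theorems \ref{thm:history} and \ref{thm:noise}.

Let $u$ be a competitor and put $u_0=\bE[u\,|\,\cF_0]$. Then $L_Tu_0=-\zeta_T$, so $u_0-\bar u\in\ker L_T$ is orthogonal to $\bar u$. Hence
\[
\bE\|u\|^2=\bE\|u-u_0\|^2+\bE\|u_0-\bar u\|^2+\bE\|\bar u\|^2 .\qedhere
\]
\end{proof}

We end with the consequences for the uncontrolled equation when the noise itself acts through $B$.

\begin{prop}\label{prop:law}
Under the same hypotheses, let $\Xi=U$, $G=B\in L_2(U,X)$ and $u=0$.
\begin{enumerate}
\item Suppose that \eqref{eq:struct} holds, as it does when $\dim U<\infty$. For every $T>0$, the conditional law of $v(T)$ given $\cF_0$ is almost surely equivalent to the stationary law. Their expected total variation distance tends to $0$ as $T\to\infty$.
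\item Let $r(T)\ne0$, and consider two initial temperatures with zero past which differ by $y$. If $A^{-1}y\in\cR$, the two laws of $v(T)$ are equivalent, at total variation distance at most $C_T\|A^{-1}y\|_\cR$. Otherwise they are mutually singular.
\end{enumerate}
\end{prop}
\begin{proof}
The Gaussian vector $W_S(T)$ has covariance $L_TL_T^*$, so its Cameron--Martin space is $(\cR,\|\cdot\|_T)$. By the Cameron--Martin theorem \cite[Chapter 2]{DZ}, a shift by $h\in\cR$ gives an equivalent law, at distance at most $\|h\|_T$. A shift by $h\notin\cR$ gives a singular law. Statement 2 now follows from Lemma \ref{lem:AS} and Theorem \ref{thm:data}.

For statement 1, the conditional law is the shift by $\zeta_T\in\cR$, and the stationary law is the average of these shifts. They are therefore equivalent. Their expected distance is at most $2K_T\,\bE\|\zeta_T\|_\cR$, which tends to $0$ by Theorem \ref{thm:noise}.
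\end{proof}

\begin{rem}
One way of solving Hamilton--Jacobi--Bellman equations without the structure condition relies on partial smoothing in the directions of the control \cite{GM,BF}. In the setting of statement 2, consider the expectations of bounded Borel functions of $v(T)$, as functions of the initial temperature. They are all Lipschitz along a direction $y$ exactly when $A^{-1}y\in\cR$. Without memory this holds for every $y\in X$. With memory, this kind of smoothing requires a weak structure condition of its own.
\end{rem}

\end{document}
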